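\documentclass[pre, twocolumn, amsmath, amssymb]{revtex4}

\begin{document}

\title{Optimal sleep cycles as the minimization of wasted time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

This paper gives a short proof of the optimality theorem for Tannenbaum's
tank model of sleep. In this model, an initially empty tank of unlimited
capacity switches at no cost between filling and emptying, each at a fixed
rate, and filling requires a resource whose availability is piecewise
constant in time. The theorem states that the amount processed by a deadline
is maximized by filling when resource is present and emptying when it is
absent, until there is just enough time left to drain the tank. It also
states that all optimal strategies spend the same total times filling,
emptying, and idle. We obtain both statements at once from a time budget,
which shows that output is lost only through idle time and through material
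left in the tank. The strategy above leaves nothing in the tank, and a
comparison at a single instant shows that it has the least idle time. The
argument also gives a formula for the maximal output.

\end{abstract}

\maketitle

\section{Introduction}

One proposed function of sleep, going back to Crick and Mitchison
\cite{CRICK}, is to let the brain clear away unwanted material accumulated
while awake. Tannenbaum \cite{TANK} turned this picture into an optimization
problem, in which a tank can take in a resource or process it, but cannot do
both at once. He proved that a natural greedy strategy processes as much as
possible by a given deadline, and that all optimal strategies divide their
total time in the same way.

The proof in \cite{TANK} splits the time interval at the start of the final
emptying phase. A chain of inequalities reduces optimality to the
nonnegativity of an auxiliary function built from two strategies. This is
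established by contradiction, through three cases for the behavior near the
first time the function turns negative. The statement about the division of
time is then argued separately. This is the only earlier proof known to us.
(The tank model also appears in the abstract of the journal article
\cite{TEMPORAL}, whose full text we have not seen. The preprint of the same
title treats a different model.)

In this paper, we prove both statements from one identity and one comparison,
made at the last time before the final phase at which the greedy tank is
empty. The auxiliary function, the local case analysis, and the argument by
contradiction are no longer needed.

The tools are classical. Looking back to the last time a buffer was empty is
the standard busy-period argument of queueing theory, which underlies Reich's
formula for the backlog of a server \cite{REICH, NETCALC}. Optimizing a
schedule by minimizing its idle time is familiar from Johnson's work on
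two-stage production \cite{JOHNSON}. Our contribution is the observation that
these ideas settle the tank problem directly, once filling and emptying are
charged to a single time budget. A related discrete problem, in which a device
either harvests energy or runs a job, has been studied using dynamic
programming and exchange arguments \cite{HARVEST}. No result from any of these
works is assumed below.

\section{Division of Time and Loss of Output}

We begin with the idea behind the proof. If a tank fills at rate $r_f$ and
empties at rate $r_e$, then each unit of output occupies the system for a time
$1/r_f$ on the way in and $1/r_e$ on the way out. The output in a time $T$ is
therefore at most $T/(1/r_f + 1/r_e)$. This is the usual time-sharing bound
for a relay that cannot receive and transmit simultaneously.

There are only two ways to fall short of this bound: the system can stand
idle, or it can spend time collecting material that it never processes. A
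strategy that minimizes both losses must be optimal, and we will see that the
greedy strategy does so.

\section{The Tank Model and Its Solution}

\subsection{Description of the model}

Fix $r_f, r_e, T > 0$. The availability of resource is given by a function
$\delta: [0, T] \to \{0, 1\}$. A fill-empty profile is a pair
$\epsilon = (\epsilon_f, \epsilon_e)$ of functions $[0, T] \to \{0, 1\}$ with
$\epsilon_f + \epsilon_e = 1$, indicating whether the tank is in the fill mode
or the empty mode. As in \cite{TANK}, these functions are piecewise constant,
with finitely many discontinuities.

The amount $n_T$ in the tank and the amount $n_P$ processed start from
$n_T(0) = n_P(0) = 0$, and obey
\begin{eqnarray}
\frac{d n_T}{dt} & = & r_f \epsilon_f \delta - r_e \epsilon_e {\bf 1}_{n_T > 0},
\nonumber \\
\frac{d n_P}{dt} & = & r_e \epsilon_e {\bf 1}_{n_T > 0}.
\label{model}
\end{eqnarray}
On an interval where $\delta$ and $\epsilon$ are constant, $n_T$ rises
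linearly, stays fixed, or falls linearly, stopping if it reaches zero. Hence
$n_T$ is continuous and nonnegative.

We say that the tank is {\it filling} when $\epsilon_f = \delta = 1$, and
{\it emptying} when $\epsilon_e = 1$ and $n_T > 0$. All other time is
{\it wasted}. Let $F(t)$, $E(t)$, $W(t)$ be the total filling, emptying, and
wasted times in $[0, t]$. (These are the quantities $T_f$, $T_e$, $T_w$ of
\cite{TANK}.) All three are nondecreasing, and
\begin{equation}
F(t) + E(t) + W(t) = t.
\label{time}
\end{equation}
Integrating Eq.~(\ref{model}) gives
\begin{equation}
n_P = r_e E, \qquad n_T = r_f F - r_e E \geq 0.
\label{mass}
\end{equation}

\subsection{Optimality of the greedy profile}

The greedy profile $\epsilon_0$ of \cite{TANK} takes $\epsilon_f = \delta$ up
to the first time $t_0$ at which $n_T(t) = r_e (T - t)$, and is in the empty
mode afterwards. Such a time exists because, under the rule
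$\epsilon_f = \delta$, the continuous function $n_T(t) - r_e (T - t)$ is
negative at $0$ and nonnegative at $T$. The tank is then emptying throughout
$(t_0, T)$, and is empty at time $T$. (The prescription in \cite{TANK} leaves
the mode open when $\delta = 0$ and $n_T = 0$, where neither mode has any
effect.) We mark quantities belonging to $\epsilon_0$ with a subscript $0$.

The result to be proved is the following.

\medskip
\noindent
{\bf Theorem} (Tannenbaum \cite{TANK}). {\it In the model above, $\epsilon_0$
maximizes $n_P(T)$ over all fill-empty profiles. Every optimal profile has
$n_T(T) = 0$, and has the same values of $F(T)$, $E(T)$, and $W(T)$ as
$\epsilon_0$.}
\medskip

\noindent
{\it Proof.} Let $\epsilon$ be any profile. Substituting $E = n_P/r_e$ and
$F = (n_P + n_T)/r_f$ into Eq.~(\ref{time}) gives the time budget
\begin{equation}
\left( \frac{1}{r_f} + \frac{1}{r_e} \right) n_P(T)
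= T - W(T) - \frac{n_T(T)}{r_f}.
\label{budget}
\end{equation}
The greedy profile minimizes $n_T(T)$, since it ends with an empty tank. We
show that it also minimizes $W(T)$.

Let $s$ be the last time in $[0, t_0]$ at which the greedy tank is empty. It
exists because $n_{T,0}$ is continuous and vanishes at $0$. Up to time $s$ the
greedy profile fills at every opportunity, so $F(s) \leq F_0(s)$. By
Eq.~(\ref{mass}),
\begin{equation}
r_e E(s) \leq r_f F(s) \leq r_f F_0(s) = r_e E_0(s).
\label{compare}
\end{equation}
Thus $E(s) \leq E_0(s)$ as well, and Eq.~(\ref{time}) gives
$W(s) \geq W_0(s)$.

On $(s, T)$ the greedy tank is never empty, and is in the fill mode only when
$\delta = 1$, so it wastes no time. Therefore
\begin{equation}
W(T) \geq W(s) \geq W_0(s) = W_0(T).
\label{waste}
\end{equation}

So $\epsilon_0$ minimizes both subtracted terms in Eq.~(\ref{budget}), and
hence maximizes $n_P(T)$. Another profile is optimal exactly when it also
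minimizes both, that is, when $n_T(T) = 0$ and $W(T) = W_0(T)$. In that case
Eq.~(\ref{mass}) gives $E(T) = E_0(T)$ and $F(T) = F_0(T)$.
\hfill $\square$

\subsection{Explicit values and examples}

The proof also determines the optimal values. Define
\begin{equation}
g(t) = t - \left( 1 + \frac{r_f}{r_e} \right) \int_0^t \delta(u) \, du.
\end{equation}
Since $F_0(t) \leq \int_0^t \delta(u) \, du$ and
$E_0(t) \leq (r_f/r_e) F_0(t)$, we have $W_0(T) \geq W_0(t) \geq g(t)$ for
every $t \in [0, T]$. At $t = s$ all of these inequalities are equalities.
Hence every optimal profile wastes a time
\begin{equation}
W_0(T) = \max_{0 \leq t \leq T} g(t),
\label{max}
\end{equation}
which has the same form as the classical expression for the idle time of a
queue. By Eq.~(\ref{budget}), the maximal output is
\begin{equation}
n_{P,0}(T) = \frac{r_f r_e}{r_f + r_e}
\left( T - \max_{0 \leq t \leq T} g(t) \right).
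\label{value}
\end{equation}
Dividing this by $r_f$ and by $r_e$ gives the optimal filling and emptying
times.

These formulas recover the totals in the examples of \cite{TANK}, without the
need to locate $t_0$. Call an interval with $\delta = 1$ a day, and one with
$\delta = 0$ a night. The function $g$ has slope $-r_f/r_e$ by day and slope
$1$ by night, so its maximum is attained at $t = 0$ or at the end of a night.

First take $N$ cycles, each a day of length $T_1$ followed by a night of
length $T_2$. After $k$ cycles, $g = k (T_2 - r_f T_1/r_e)$, so that
\begin{equation}
W_0(T) = N \max \left\{ 0, \; T_2 - \frac{r_f}{r_e} T_1 \right\}.
\end{equation}
If $r_e T_2 \geq r_f T_1$, then $F_0(T) = N T_1$, and all of the daytime is
spent filling. If $r_e T_2 < r_f T_1$, then no time is wasted and
$F_0(T) = r_e T/(r_f + r_e) < N T_1$. Every optimal profile must then do some
of its emptying by day. This is the regime associated with microsleeps in
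\cite{TANK}.

Next take two cycles, with days of length $T_1$ and successive nights of
lengths $T_2$ and $T_2'$, where $r_e T_2' < r_f T_1 < r_e T_2$. The net change
in $g$ is positive over the first cycle and negative over the second, so
\begin{eqnarray}
W_0(T) & = & T_2 - \frac{r_f}{r_e} T_1,
\nonumber \\
F_0(T) & = & T_1 + \frac{r_e}{r_f + r_e} (T_1 + T_2').
\end{eqnarray}
The entire surplus of the long night is wasted, and none of it makes up for
the short night that follows.

\section{Conclusions and Further Questions}

The greedy profile in Tannenbaum's model is optimal because it leaves nothing
unprocessed, and because it is idle only when it has already collected and
processed all the resource offered so far. The same two facts show that all
optimal profiles have equal filling, emptying, and wasted times, and lead to
the explicit output in Eq.~(\ref{value}).

Two extensions proposed in \cite{TANK} are not treated here. With a tank of
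finite capacity, the greedy profile may have to pass up available resource,
so the comparison in Eq.~(\ref{compare}) would need a new justification. With
a delay for switching modes, the budget in Eq.~(\ref{budget}) acquires a third
loss term. It would be interesting to know whether either extension has a
formula as simple as Eq.~(\ref{value}).

\end{document}
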